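# KERNEL SPATIAL DENSITY ESTIMATION IN BANACH SPACES: OPTIMAL RATES BEYOND SMALL BALL PROBABILITIES

Claude

*Autonomous unpublished manuscript*

**Abstract.** We estimate the density, with respect to a known reference measure, of a mixing random field with values in a separable Banach space. Dabo-Niang and Yao obtained a uniform almost sure rate for Lipschitz densities and left its optimality open. We construct signed kernels that exploit any Fréchet smoothness $s>0$ and need no covering condition. For the law of fractional Brownian motion with Hurst index $\beta$ on $L^p[0,1]$, the minimax rate over Cameron–Martin balls is shown to be $(\log\widehat{\mathbf n})^{-s\gamma}$, where $\widehat{\mathbf n}$ is the sample size and $\gamma=\beta+(1/p-1/\min(s,2))_+$. It is attained almost surely under any polynomial mixing rate. Since the small ball exponent does not depend on $p$, it does not determine the optimal rate. Larger sets of curves are also treated.

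**Key Words:** Density estimation; Random fields; Functional variables; Minimax rates; Higher order kernels; Small ball probabilities.

## 1. Introduction

When a curve is recorded at each site of a region, the data form a random field with values in a function space. Its marginal law can be described by a density $f$ with respect to a reference measure $\mu$, such as the Wiener measure. Building on Tran (1990) and Carbon et al. (1997), Dabo-Niang & Yao (2013), hereafter [DY], proved that a kernel estimator of a Lipschitz density satisfies

$$\sup_{x\in\mathcal G}|f_{\mathbf n}(x)-f(x)|=O\left(h_{\mathbf n}+\sqrt{\frac{\log\widehat{\mathbf n}}{\widehat{\mathbf n}\,\psi(h_{\mathbf n})}}\right)\quad\text{a.s.},\tag{1.1}$$

where $\psi(h)$ measures the mass of balls of radius $h$ (their Theorems 4.7–4.12; we use the numbering of the working paper). For the Wiener measure this bound is at best $(\log\widehat{\mathbf n})^{-1/2}$. Their covering assumption forces $\mathcal G$ to have finite box dimension, and the mixing exponent must be large. Their Remark 4.13 points out that optimality is unknown in infinite dimension.

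Most related work concerns regression. Mas (2012) gave lower bounds in Hilbert space in terms of small ball probabilities. Matching bounds for smoothness at most one are due to Chagny & Roche (2014) and Meister (2016); see Adcock et al. (2025) and Liu (2026) for Lipschitz operators between Hilbert spaces. Uniform rates under entropy conditions appear in Ferraty et al. (2010) and, for dependent data, in Bouka (2026) and Matsuoka & Torrent (2026).

For smoother targets and independent Hilbert-valued data, Berlinet et al. (2011) studied local linear estimators and Jirak et al. (2025) local polynomial estimators. In the finite smoothness bound of Jirak et al., the bias is multiplied by a power of the projection dimension. Their polynomial rates, like those of Delaigle & Meister (2021) for Wiener densities, concern infinitely smooth targets.

We improve (1.1) in two steps. First, for densities of any smoothness $s$ on a separable Banach space, we replace the bias $h_{\mathbf n}$ by $h_{\mathbf n}^s$ and remove the covering assumption. When the rate is logarithmic, any polynomial decay of the mixing coefficient between two sites suffices.

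Second, we show that even $h_{\mathbf n}^s$ can be beaten, and we find the exact rate for all fractional Wiener measures on $L^p[0,1]$. For the Wiener measure, with $\mathcal G$ a ball of the Cameron–Martin space, the result is as follows.

| Range | Minimax rate |
|---|---|
| $p\ge2$ or $s\le p$ | $(\log\widehat{\mathbf n})^{-s/2}$ |
| $1\le p<s\le2$ | $(\log\widehat{\mathbf n})^{-(s/2+s/p-1)}$ |
| $1\le p<2\le s$ | $(\log\widehat{\mathbf n})^{-s/p}$ |

In every row, $-\log\psi(h)\asymp h^{-2}$. Yet for $s\ge2$ the rate under the $L^1$ norm, which is the norm used in the applications of [DY], is the square of the rate under the $L^2$ norm. To our knowledge these results are new for independent data as well.

Several tools are borrowed. Our first kernel is a finite difference version of the averaged Taylor polynomial (Dupont & Scott, 1980), combined with a packing argument as in Kuelbs & Li (1993). The second is related to the Gaussian-based kernels of Wand & Schucany (1990) and to bias reduction by inverting Gaussian smoothing (Koltchinskii & Zhilova, 2021). Its analysis starts from Lindeberg's method, as used in Banach spaces by Zolotarev (1976). The limited smoothness of bump functions on $L^p$, which explains the table, is classical (Bonic & Frampton, 1966). The main new step is the dimension-free expansion in Lemma 7.3.

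Section 2 sets out the model and Section 3 describes the kernels. General bounds are stated in Section 4 and applied to fractional Wiener measures in Section 5. Section 6 discusses what remains open. All proofs are in the Appendix.

## 2. Theoretical framework

Let $(\mathcal E,\|\cdot\|)$ be a separable Banach space, $\mu$ a known Borel probability measure on $\mathcal E$, and $\mathcal G\subset\mathcal E$ a nonempty set. The variables $X_{\mathbf i}$, $\mathbf i\in(\mathbb N^*)^N$, have a common density $f$ with respect to $\mu$. They are observed on $\mathcal I_{\mathbf n}=\prod_{j\le N}\{1,\dots,n_j\}$, and $\widehat{\mathbf n}=n_1\cdots n_N$. Limits are taken as $\min_jn_j\to\infty$, with no restriction on the shape of the rectangle.

Balls $B(x,h)$ are open, and $|\cdot|$ is the Euclidean norm. The letters $C,c$ denote positive constants that depend only on the fixed quantities in the assumptions. We set

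$$\psi(h)=\inf_{x\in\mathcal G}\mu(B(x,h)).$$

### 2.1. The spatial kernel estimator

We consider

$$f_{\mathbf n}(x)=\frac1{\widehat{\mathbf n}}\sum_{\mathbf i\in\mathcal I_{\mathbf n}}K_{\mathbf n}(x,X_{\mathbf i}),\qquad x\in\mathcal G,$$

where the deterministic kernel $K_{\mathbf n}$ may change sign and need not be radial. We say that a kernel $K$ has *size* $(J,S,\Lambda)$, with $J,S,\Lambda\ge1$, if there are at most $J$ Borel functions $g_i$ such that, for all $x\in\mathcal G$,

$$K(x,\cdot)=\sum_ia_i(x)g_i,\qquad \sum_i|a_i(x)|\le\Lambda,\qquad |g_i|\le S,\qquad\int|g_i|\,d\mu\le1.$$

Writing $\bar g_{\mathbf n}$ for the sample mean of $g(X_{\mathbf i})$, we then have

$$\sup_{\mathcal G}|f_{\mathbf n}-\mathbf Ef_{\mathbf n}|\le\Lambda\max_i|\bar g_{i,\mathbf n}-\mathbf E\bar g_{i,\mathbf n}|.\tag{2.1}$$

### 2.2. Assumption on the density

Fix $L>1$ and $s=k+\sigma$, with $k\ge0$ an integer and $0<\sigma\le1$.

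**H$_f$** – The density $f$ is $k$ times Fréchet differentiable on $\mathcal E$, with $\|D^jf\|\le L$ for $0\le j\le k$ and $\|D^kf(x)-D^kf(y)\|\le L\|x-y\|^\sigma$.

Derivatives carry the usual norm of multilinear forms. The *bias* of a kernel $K$ is the supremum of $|\int K(x,y)f(y)\,\mu(dy)-f(x)|$ over $x\in\mathcal G$ and over all densities satisfying **H$_f$**. Throughout,

$$q=\min\{2,\max(s,1)\}.$$

### 2.3. Assumptions on the reference measure

The first assumption is needed only for $s>1$. It says that $\mu$ is close to a finite dimensional set and tolerates small shifts along it.

**H1** – There is $a\in(0,1]$ such that $\psi(h)\ge\exp(-h^{-1/a})$ for small $h$ and, for every large integer $M$, there are $u_1,\dots,u_M$ of norm at most one with:

(i) $\mu(A)\le2\mu(A+tu_j)+e^{-1/t}$ for all Borel sets $A$, all $j\le M$ and $0<t\le1$;

(ii) $\mu\{y:\operatorname{dist}(y,Z_M)\ge M^{-a}\}\le\exp(-M^a)$, where $Z_M=\{\sum_jt_ju_j:\max_j|t_j|\le M\}$.

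If $\mu$ is centered Gaussian with Cameron–Martin space $\mathbb H$, put

$$\delta(R)=\sup_{x\in\mathcal G}\ \inf\{\|x-z\|:\|z\|_{\mathbb H}\le R\}.$$

**H2** – The measure $\mu$ is the law of an a.s. convergent series $Y=\sum_{j\ge1}\xi_je_j$, with independent standard normal $\xi_j$ and $\|e_j\|\le Cj^{-b}$ for some $b>1/q$. Moreover $\delta(R)\le CR^{-2\nu}$ for some $\nu>0$ and all $R\ge1$.

### 2.4. Dependency conditions

For finite sets of sites $E,E'$, let $\alpha(E,E')$ be the supremum of $|\mathbf P(A\cap A')-\mathbf P(A)\mathbf P(A')|$ over $A\in\sigma(X_{\mathbf i},\mathbf i\in E)$ and $A'\in\sigma(X_{\mathbf i},\mathbf i\in E')$. The mixing condition of [DY] is

$$\alpha(E,E')\le\chi(\operatorname{Card}E,\operatorname{Card}E')\,\varphi(\operatorname{dist}(E,E')),\tag{2.2}$$

where $\varphi$ is nonincreasing and $\chi$ is nondecreasing with at most polynomial growth. We use one of the following.

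**H3** – For some $\theta>0$, $\alpha(\{\mathbf i\},\{\mathbf j\})\le C|\mathbf i-\mathbf j|^{-\theta}$ whenever $\mathbf i\ne\mathbf j$.

**H4** – Condition (2.2) holds with $\varphi(t)\le Ct^{-2N}$. For $\mathbf i\neq\mathbf j$, the pair $(X_{\mathbf i},X_{\mathbf j})$ has a $\mu\otimes\mu$-density with $|f_{\mathbf i,\mathbf j}(x,y)-f(x)f(y)|\le C$.

**H5** – Condition (2.2) holds with $\varphi(t)\le Ce^{-ct}$.

Each of **H4** and **H5** implies **H3**.

## 3. Higher order kernels and small ball probabilities

### 3.1. Two kernels

The first kernel averages a Taylor polynomial over a small ball.

**Proposition 3.1.** *Assume that $\psi>0$, and assume **H1** if $s>1$. There is $\kappa_0\ge0$, equal to $0$ if $s\le1$, such that for all small $h$ there is a kernel $K_h$ with bias at most $Ch^s$ and size*

$$\big(h^{-\kappa_0}/\psi(h),\ 1/\psi(h),\ h^{-\kappa_0}\big).$$

The second kernel shrinks the first $m$ Gaussian coordinates and corrects the resulting smoothing by a polynomial factor.

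**Proposition 3.2.** *Let $s>1$, assume **H2**, and put $\gamma=b-1/q$. For all large integers $m$ and $1\le R\le\sqrt m$, there is a kernel $K_{m,R}$ with bias at most $C(m^{-\gamma}+R^{-2\nu})^s$ and size $(J,1,e^{Cm})$, where $J\le\exp(m^C)$. One can take $J\le e^{Cm}$ if $R^2\le m/\log m$, or if $\mathcal G$ has finite upper box dimension.*

The kernels are written out in (7.4) and (7.7).

### 3.2. Examples

**Proposition 3.3.** *(a) Suppose that $-\log\psi(h)=O(h^{-C})$. Then **H1** holds if $\mu$ is centered Gaussian. It also holds if $\mu$ is the law of $\sum_j\xi_je_j$, with independent standard Laplace $\xi_j$ and $\mathbf E\|\sum_{j>M}\xi_je_j\|=O(M^{-c})$.*

*(b) Fractional Brownian motion with Hurst index $\beta\in(0,1)$, viewed in $L^p[0,1]$ with $1\le p<2$, has a Gaussian series representation with $\|e_j\|\le Cj^{-\beta-1/p}$.*

## 4. Asymptotic results

We assume **H$_f$** throughout. The constants and probability bounds in the proofs are uniform in $f$ and in the field, for given constants in the assumptions. The upper bounds therefore also hold in the minimax sense.

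### 4.1. Convergence under polynomial mixing

We begin with the extension of (1.1). Given $h_{\mathbf n}\to0$, let

$$\epsilon_{\mathbf n}=\sqrt{\frac{\log\widehat{\mathbf n}}{\widehat{\mathbf n}\,\psi(h_{\mathbf n})}},\qquad w_{\mathbf n}=\lceil\epsilon_{\mathbf n}^{-1/N}\rceil.$$

**Theorem 4.1.** *Assume **H4** and the conditions of Proposition 3.1. Suppose that $h_{\mathbf n}^{-\kappa_0}\epsilon_{\mathbf n}\to0$ and that, summing over all $\mathbf n$ with $\min_jn_j$ large,*

$$\sum_{\mathbf n}\frac{\widehat{\mathbf n}\,\chi(\widehat{\mathbf n},w_{\mathbf n}^N)\,\varphi(w_{\mathbf n})}{\psi(h_{\mathbf n})\,\epsilon_{\mathbf n}}<\infty.\tag{4.1}$$

*Then the estimator with kernel $K_{h_{\mathbf n}}$ satisfies*

$$\sup_{\mathcal G}|f_{\mathbf n}-f|=O\big(h_{\mathbf n}^s+h_{\mathbf n}^{-\kappa_0}\epsilon_{\mathbf n}\big)\quad a.s.$$

Condition (4.1) is the summability that [DY] derive from their bandwidth conditions, for a covering by $\widehat{\mathbf n}$ balls. For $s=1$ we recover the bound (1.1) without a covering assumption. When small balls have exponentially small mass, the factor $h_{\mathbf n}^{-\kappa_0}$ does not affect the rate, and much weaker mixing is enough.

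**Theorem 4.2.** *Assume **H3**, and **H1** if $s>1$. If $-\log\psi(h)=O(h^{-1/\gamma})$ for some $\gamma>0$, then for a suitable choice of $h_{\mathbf n}$,*

$$\sup_{\mathcal G}|f_{\mathbf n}-f|=O\big((\log\widehat{\mathbf n})^{-s\gamma}\big)\quad a.s.$$

The next bound does not involve $\psi$.

**Theorem 4.3.** *Let $s>1$, assume **H2** and **H3**, and put $\gamma=b-1/q$. For a suitable choice of the kernels $K_{m,R}$,*

$$\sup_{\mathcal G}|f_{\mathbf n}-f|=O\left((\log\widehat{\mathbf n})^{-s\gamma}+\Big(\frac{\log\log\widehat{\mathbf n}}{\log\widehat{\mathbf n}}\Big)^{s\nu}\right)\quad a.s.$$

*The factor $\log\log\widehat{\mathbf n}$ can be removed if $\mathcal G$ has finite upper box dimension.*

### 4.2. Convergence under exponential mixing

**Theorem 4.4.** *Let $s>1$, assume **H2** and **H5**, and put $\gamma=b-1/q$. For a suitable choice of the kernels $K_{m,R}$,*

$$\sup_{\mathcal G}|f_{\mathbf n}-f|=O\big((\log\widehat{\mathbf n})^{-s\min(\gamma,\nu)}\big)\quad a.s.$$

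### 4.3. Lower bounds and the effect of small balls

Let $\mathbf P_f$ be the law of the independent field with density $f$. It satisfies all our dependency conditions. We call $r_{\mathbf n}$ a *lower rate* if, for some $c>0$ and all large $\widehat{\mathbf n}$, there is $x\in\mathcal G$ with

$$\inf_{\widehat f}\ \sup_f\ \mathbf P_f\big(|\widehat f(x)-f(x)|\ge c\,r_{\mathbf n}\big)\ge\tfrac14.$$

The infimum is over all estimators, and the supremum over all densities satisfying **H$_f$**.

**Theorem 4.5.** *Let $\mathcal F$ be $\ell_q$ or $\ell_2$, or any Banach space if $s\le1$. Suppose that for all large $\widehat{\mathbf n}$ there are $x\in\mathcal G$, $t_{\mathbf n}\in(0,1]$ and a linear map $T:\mathcal E\to\mathcal F$ of norm at most one such that*

$$\mu\{y:\|T(y-x)\|_{\mathcal F}<t_{\mathbf n}\}\le1/(2\widehat{\mathbf n}).$$

*Then $t_{\mathbf n}^s$ is a lower rate. In particular, for centered Gaussian $\mu$, the sequence $\min\{1,\delta(\sqrt{2\log(2\widehat{\mathbf n})})\}^s$ is a lower rate.*

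Taking $T$ to be an isometry gives the density analogue of the bound of Mas (2012). Thus, when $-\log\psi(h)\asymp h^{-1/\gamma}$, Theorem 4.2 is optimal for $s\le1$ in every space, and for all $s$ in Hilbert space. The next section shows that it is not optimal in general.

## 5. Applications

### 5.1. Fractional Wiener measures

Let $\mathcal E=L^p[0,1]$ for $1\le p<\infty$. For $p=\infty$, let $\mathcal E$ be the space of continuous functions vanishing at $0$, with the uniform norm. Let $\mu$ be the law of fractional Brownian motion with Hurst index $\beta\in(0,1)$. The following is our main result.

**Theorem 5.1.** *Let $s>0$, assume **H$_f$**, and put*

$$\gamma=\beta+\Big(\frac1p-\frac1{\min(s,2)}\Big)_+.$$

*Suppose that $\delta(R)\le CR^{-2\nu}$ for $R\ge1$, with $\nu>0$. If $\nu<\gamma$, suppose also that $\delta(R)\asymp R^{-2\nu}$. Then the minimax rate on $\mathcal G$ is*

$$r_{\mathbf n}=(\log\widehat{\mathbf n})^{-s\min(\gamma,\nu)},$$

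*in the following sense.*

1. *The sequence $r_{\mathbf n}$ is a lower rate.*
2. *Under **H5**, a kernel estimator satisfies $\sup_{\mathcal G}|f_{\mathbf n}-f|=O(r_{\mathbf n})$ a.s.*
3. *The same holds under **H3** alone, except possibly when $\beta<\nu\le\gamma$ and $\mathcal G$ has infinite upper box dimension. In that case it holds with an extra factor $(\log\log\widehat{\mathbf n})^{s\nu}$.*

If $\mathcal G$ is bounded in $\mathbb H$, every $\nu$ is admissible. The rate is then exactly $(\log\widehat{\mathbf n})^{-s\gamma}$ under **H3**, for every $\theta>0$. The choice $\beta=1/2$ gives the table in Section 1.

### 5.2. The Wiener measure

In this subsection $\beta=1/2$.

**Corollary 5.2.** *Let $\mathcal G=\{x:x(0)=0,\ |x(t)-x(t')|\le|t-t'|^\varrho\}$, with $0<\varrho<1$. Then Theorem 5.1 applies with $\nu=\varrho/(2-2\varrho)$.*

The next result explains why the kernel of [DY] has to be changed.

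**Proposition 5.3.** *Fix $A\ge1$. Suppose that $K=K_{\mathbf n}(0,\cdot)$ satisfies $\int K\,d\mu=1$, $\int|K|\,d\mu\le A$ and $|K|\le\widehat{\mathbf n}$. Then for every $s$ and all large $\widehat{\mathbf n}$, some density satisfying **H$_f$** has*

$$|\mathbf Ef_{\mathbf n}(0)-f(0)|\ge c\,(\log\widehat{\mathbf n})^{-2/\min(p,2)}.$$

This is the minimax rate for $s=2$. Hence normalized kernels of this kind, and in particular nonnegative ones, gain nothing from smoothness beyond two.

## 6. Conclusion and discussions

The optimality question of [DY] has different answers at different levels of smoothness. For Lipschitz densities and $-\log\psi(h)\asymp h^{-1/\gamma}$, their rate is optimal, and it remains attainable under much weaker assumptions. For smoother densities the rate also depends on the geometry of the norm, and it can be faster than the $s$-th power of the smallest usable bandwidth.

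The results are asymptotic, and the kernels require knowledge of $\mu$ and $s$. When $\psi$ is polynomial, as in finite dimension, the factor $h^{-\kappa_0}$ is a real loss and we claim no improvement over classical higher order kernels. We do not know whether the iterated logarithm in Theorem 5.1(3) is necessary, nor the exact rate for an arbitrary Gaussian measure on an arbitrary Banach space.

## 7. Appendix

We use the covariance inequality $|\operatorname{Cov}(U,V)|\le4\|U\|_\infty\|V\|_\infty\,\alpha(\sigma(U),\sigma(V))$ and standard facts on Cameron–Martin spaces (Bogachev, 1998).

### 7.1. Preliminary lemmas

**Lemma 7.1.** *Assume **H3**, and put $\kappa=\theta/((N+\theta)(2N+6))$. Suppose that $K_{\mathbf n}$ depends on $\mathbf n$ only through $\ell=\lfloor\log\widehat{\mathbf n}\rfloor$, and that its size satisfies $JS\Lambda\le e^{\kappa\ell}$ for large $\ell$. Then $\sup_{\mathcal G}|f_{\mathbf n}-\mathbf Ef_{\mathbf n}|=O(\widehat{\mathbf n}^{-\kappa})$ a.s.*

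*Proof.* Let $|g|\le1$. Splitting pairs of sites at distance $\widehat{\mathbf n}^{1/(N+\theta)}$ gives, for every rectangle,

$$\operatorname{Var}\bar g_{\mathbf n}\le C\widehat{\mathbf n}^{-\theta/(N+\theta)}=C\widehat{\mathbf n}^{-(2N+6)\kappa}.$$

Fix $\ell$ and put $\eta=e^{-2\kappa\ell}$. For each $\mathbf n$ with $\lfloor\log\widehat{\mathbf n}\rfloor=\ell$, define $\mathbf n'$ by $n_j'=\lceil(1+\eta)^{t_j}\rceil$, where $t_j$ is the integer with $(1+\eta)^{t_j}\le n_j<(1+\eta)^{t_j+1}$. At most $(C\ell/\eta)^N$ vectors $\mathbf n'$ arise. They satisfy $\mathcal I_{\mathbf n'}\subset\mathcal I_{\mathbf n}$, $\widehat{\mathbf n}'\ge2^{-N}e^\ell$ and

$$|\bar g_{\mathbf n}-\bar g_{\mathbf n'}|\le2(1-\widehat{\mathbf n}'/\widehat{\mathbf n})\le2N\eta.$$

By Chebyshev's inequality, the probability that $|\bar g_{\mathbf n'}-\mathbf E\bar g_{\mathbf n'}|>\eta$ for some $\mathbf n'$ and some $g=g_i/S$ is at most

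$$CJ\ell^N\eta^{-N-2}e^{-(2N+6)\kappa\ell}\le C\ell^Ne^{-\kappa\ell}.$$

This is summable in $\ell$. By the Borel–Cantelli lemma and (2.1), the deviation is eventually at most $(2N+1)S\Lambda\eta\le Ce^{-\kappa\ell}$. □

The next lemma is the block argument of Tran (1990) and Carbon et al. (1997), written for arbitrary rectangles.

**Lemma 7.2.** *Assume (2.2). Let $|g|\le S$ and let $w\ge1$ be an integer. Suppose that $\operatorname{Var}\sum_{\mathbf i\in E}g(X_{\mathbf i})\le V\operatorname{Card}E$ for every subset $E$ of a cube of $w^N$ sites. Then for $t>0$,*

$$\mathbf P\big(|\bar g_{\mathbf n}-\mathbf E\bar g_{\mathbf n}|>2^{N+1}t\big)\le2^{N+1}\exp\Big(-\frac{\widehat{\mathbf n}t^2}{2V+2Sw^Nt}\Big)+\frac{2^{N+3}S}{t}\chi(\widehat{\mathbf n},w^N)\varphi(w).$$

*Proof.* We use Rio's coupling lemma (Rio, 2000, Chapter 5) in its iterated form. If $|U_i|\le b_i$ and $\alpha(\sigma(U_1,\dots,U_{i-1}),\sigma(U_i))\le\alpha_0$ for all $i$, then on an extended space there are independent $U_i^*$, distributed as $U_i$, with $\mathbf E|U_i-U_i^*|\le4b_i\alpha_0$.

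Tile the lattice by cubes of $w^N$ sites and divide them into $2^N$ classes by the parities of their positions. Cubes in the same class are at distance greater than $w$. For one class, let $E_i$ be the nonempty intersections with $\mathcal I_{\mathbf n}$, and let $U_i$ be the centered sum of $g$ over $E_i$. Since $|U_i|\le2S\operatorname{Card}E_i$,

$$\sum_i\mathbf E|U_i-U_i^*|\le8S\widehat{\mathbf n}\,\chi(\widehat{\mathbf n},w^N)\varphi(w).$$

Apply Markov's inequality to $\sum|U_i-U_i^*|$ and Bernstein's inequality to $\sum U_i^*$, both at level $\widehat{\mathbf n}t$. Then add over the classes. □

We now come to the key estimate. Its remainder depends on $\sum\|v_j\|^q$ and not on $\mathbf E\|\sum\eta_jv_j\|^q$, which can be much larger. We write $\partial_v$ for the derivative in the direction $v$.

**Lemma 7.3.** *Let $s>1$ and assume **H$_f$**. Let $\tau>0$ and $v,v_1,\dots,v_M\in\mathcal E$ satisfy $\|v\|\le\tau$ and $\sum_j\|v_j\|^q\le\tau^q$. Put $\Delta=\sum_j\partial_{v_j}^2$ and $\zeta=\sum_j\eta_jv_j$, with independent standard normal $\eta_j$. Then for every $y\in\mathcal E$,*

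$$\Big|f(y+v)-\sum_{l+2i\le k}\frac{(-1/2)^i}{l!\,i!}\,\mathbf E\,\partial_v^l\Delta^if(y+\zeta)\Big|\le C_sL\tau^s,\tag{7.1}$$

*where $C_s$ depends only on $s$.*

*Proof. Step 1.* Suppose that $Dg$ is $(q-1)$-Hölder with constant $A$. Then $|g(y+u)-g(y)-Dg(y)u|\le A\|u\|^q$. Add the independent centered terms of $\zeta$ one at a time and use $\mathbf E|\eta_j|^q\le1$. This gives

$$|\mathbf Eg(y+\sqrt t\,\zeta)-g(y)|\le A\sum_j\|v_j\|^q,\qquad0\le t\le1.\tag{7.2}$$

*Step 2.* Let $n\in\{k-1,k\}$ and $G=\partial_{u_1}\cdots\partial_{u_n}f$, with unit vectors $u_i$. We claim that

$$|\mathbf EG(y+\sqrt t\,\zeta)-G(y)|\le C_sL\tau^{s-n},\qquad 0\le t\le1.\tag{7.3}$$

The function $G$ may be too rough for (7.2), so we smooth it along its own directions of differentiation. Put $\nabla_ug=(g(\cdot+\tau u)-g(\cdot-\tau u))/(2\tau)$ and

$$\widetilde G=\nabla_{u_1}\cdots\nabla_{u_n}f=\mathbf E\,G\Big(\cdot+\tau\sum_iT_iu_i\Big),$$

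where the $T_i$ are independent and uniform on $[-1,1]$. Since $0<s-n\le2$, we have $|G(y+u)-2G(y)+G(y-u)|\le2L\|u\|^{s-n}$. By symmetry of the $T_i$,

$$|\widetilde G-G|\le L(n\tau)^{s-n}.$$

We next check that $D\widetilde G$ is $(q-1)$-Hölder with constant $L\tau^{s-q-n}$. If $s\le2$, then $q=s$ and each $\nabla_{u_i}$ multiplies the Hölder constant by at most $1/\tau$.

If $s>2$, consider $D^2\widetilde G=\nabla_{u_1}\cdots\nabla_{u_n}D^2f$. Applying $k-2$ of the operators gives an average of translates of $k$-th derivatives of $f$, which is $\sigma$-Hölder with constant $L$. One more operator gives a function bounded by $L\tau^{\sigma-1}$. Each of the remaining $n-k+1$ operators costs a factor $1/\tau$. Hence $\|D^2\widetilde G\|\le L\tau^{s-2-n}$, as required.

Applying (7.2) to $\widetilde G$ now proves (7.3).

*Step 3.* By Taylor's formula, $|f(y+v)-\sum_{l\le k}\partial_v^lf(y)/l!|\le L\tau^s$. Fix $l\le k$, and put $r=\lfloor(k-l)/2\rfloor$ and $W(t)=\mathbf E\,\partial_v^lf(y+\sqrt t\,\zeta)$. The heat equation in $\mathbb R^M$ shows that $W\in C^r[0,1]$, with

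$$W^{(i)}(t)=2^{-i}\,\mathbf E\,\partial_v^l\Delta^if(y+\sqrt t\,\zeta),\qquad i\le r.$$

Expanding at $t=1$,

$$\Big|W(0)-\sum_{i\le r}\frac{(-1)^i}{i!}W^{(i)}(1)\Big|\le\sup_{0\le t\le1}|W^{(r)}(t)-W^{(r)}(1)|.$$

The function $\partial_v^l\Delta^rf$ is a combination of derivatives of order $n=l+2r\in\{k-1,k\}$ along unit vectors. Its total weight is at most $\tau^n$, because $\sum\|v_j\|^2\le\tau^2$. By (7.3), the supremum is at most $2C_sL\tau^s$. Dividing by $l!$ and summing over $l$ gives (7.1). □

### 7.2. Construction of the kernels

**Proof of Proposition 3.1.** Write $\psi=\psi(h)$. Take a maximal subset of $\mathcal G$ whose points are at mutual distance at least $2h$. The balls of radius $h$ around these points are disjoint, so there are at most $1/\psi$ of them. Each $x\in\mathcal G$ is within $2h$ of such a point $z=z(x)$.

If $s\le1$, take $K_h(x,\cdot)=\mathbf 1_{B(z,h)}/\mu(B(z,h))$. Its bias is at most $L(3h)^s$, and it has the stated size.

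Let $s>1$. Choose $M=\lceil h^{-A}\rceil$, with $A$ so large that for small $h$,

$$2M^{-a^2/2}\le h^s,\qquad\exp(-M^a)\le\psi/4.$$

Let $\mathcal W=\{y:\operatorname{dist}(y,Z_M)<h^s\}$. By **H1**(ii), $\mu(\mathcal W^c)\le\psi/4$. Also $\mathcal G\subset\mathcal W$. Indeed, for $x\in\mathcal G$ the ball $B(x,M^{-a^2/2})$ has mass at least $\exp(-M^{a/2})>\exp(-M^a)$, so it contains a point within $M^{-a}$ of $Z_M$.

Using a countable dense subset of $[-M,M]^M$, choose Borel functions $t_j:\mathcal E\to[-M,M]$ such that $\|y-\sum_jt_j(y)u_j\|<h^s$ on $\mathcal W$.

*A measure that can be shifted.* Put $\varepsilon=(h^sM^{-2k})^{1/\sigma}\le M^{-2}$. Let $\mathcal V$ consist of the vectors $\varepsilon(u_{j_1}+\dots+u_{j_l})$ with $0\le l\le k$. Iterating **H1**(i) gives

$$\mu(\cdot)\le2^k\mu(\cdot+v)+2^ke^{-1/\varepsilon},\qquad v\in\mathcal V.$$

Let $\mu'$ be the largest measure dominated by $\mu$ and by all the measures $2^k\mu(\cdot+v)$, $v\in\mathcal V$. For small $h$,

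$$1-\mu'(\mathcal E)\le(M+1)^k2^ke^{-M^2}\le\psi/4.$$

Therefore $\mu'(B(z,h)\cap\mathcal W)\ge\psi/2$. Let $\pi_z$ be the normalized restriction of $\mu'$ to this set. For $v\in\mathcal V$, the image of $\pi_z$ under $y\mapsto y+v$ has a $\mu$-density $\rho_{z,v}\le2^{k+1}/\psi$.

*The kernel.* For $j\in\{1,\dots,M\}^l$ and $I\subset\{1,\dots,l\}$, write $v=v(j,I)=\varepsilon\sum_{i\in I}u_{j_i}$. Define

$$K_h(x,y)=\sum_{l=0}^k\frac1{l!\,\varepsilon^l}\sum_{j,I}(-1)^{l-|I|}\rho_{z,v}(y)\prod_{i=1}^l\big(t_{j_i}(x)-t_{j_i}(y-v)\big).\tag{7.4}$$

Then $\int K_h(x,\cdot)f\,d\mu$ is the $\pi_z$-average over $y$ of

$$\sum_{l=0}^k\frac1{l!}\sum_j\ \prod_{i=1}^l\big(t_{j_i}(x)-t_{j_i}(y)\big)\cdot\varepsilon^{-l}\sum_I(-1)^{l-|I|}f(y+v(j,I)).\tag{7.5}$$

The last factor is an average of $D^lf(y')[u_{j_1},\dots,u_{j_l}]$ over points with $\|y'-y\|\le k\varepsilon$. Replacing $y'$ by $y$ changes (7.5) by at most $CM^{2k}\varepsilon^\sigma=Ch^s$. What remains is $\sum_{l\le k}D^lf(y)[u,\dots,u]/l!$, where $u=\sum_j(t_j(x)-t_j(y))u_j$. Since $\|y+u-x\|\le2h^s$ and $\|u\|\le5h$, this equals $f(x)+O(h^s)$. The bias bound follows.

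Finally, expand the products in (7.4). The kernel is a combination of the functions

$$2^{-k-1}\rho_{z,v}(y)\prod_{i\in I'}\frac{t_{j_i}(y-v)}M,\qquad I'\subset\{1,\dots,l\}.$$

They are bounded by $1/\psi$ and have $L^1(\mu)$ norm at most one. There are at most $CM^k$ of them for each $z$, with coefficients at most $C(M/\varepsilon)^k$. As $M$ and $1/\varepsilon$ are bounded by powers of $1/h$, the size is as stated. □

**Proof of Proposition 3.2.** Let $M=m^A$, with $A$ a large fixed integer, and let $\eta$ be standard normal in $\mathbb R^M$. For $t\in\mathbb R^M$ put

$$Ut=\sum_{j\le M}t_je_j,\qquad Y'=\sum_{j>M}\xi_je_j,\qquad F(t)=\mathbf Ef(Ut+Y').$$

Let $\lambda$ be the diagonal matrix with entries $\lambda_j=\min\{1,(j/m)^b\}$, and let $v_j=\lambda_je_j$. Then

$$\sum_j\|v_j\|^q\le Cm^{1-bq}=Cm^{-q\gamma},\qquad\det\lambda^{-1}=(m^m/m!)^b\le e^{bm}.$$

Set $\tau=C_1(m^{-\gamma}+R^{-2\nu})$, with $C_1$ large.

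*Step 1: a polynomial weight with small bias.* An element of $\mathbb H$ of norm at most $R'$ can be written $\sum t_je_j$ with $\sum t_j^2\le R'^2$. By the Cauchy–Schwarz inequality, its part beyond $M$ has norm at most $CR'M^{1/2-b}$, and $b>1/2$. Use this with $R'=R$ and with $R'=m^{s\gamma/(2\nu)}$. For $A$ large, each $x\in\mathcal G$ then has points $z,z'\in\mathbb R^M$ with

$$|z|\le R,\quad\|x-Uz\|\le\tau/4,\qquad|z'|\le m^C,\quad\|x-Uz'\|\le Cm^{-s\gamma}\le\tau/4.$$

We may also assume that $\sum_{j>M}\|e_j\|^q\le m^{-s\gamma}$. By (7.2) and bounded convergence, $|F(z')-f(x)|\le Cm^{-s\gamma}$.

From now on we need only $|z|\le R$ and $\|x-Uz\|\le\tau/2$. The vector $v=U(z'-z)$ has norm at most $\tau$. It equals $\sum\omega_jv_j$, where $\omega=\lambda^{-1}(z'-z)$ and $|\omega|\le m^C$. With $\phi$ the standard normal density on $\mathbb R^M$, define

$$Q_x=\frac1\phi\sum_{l+2i\le k}\frac{(-1/2)^i}{l!\,i!}\Big(-\sum_j\omega_j\partial_j\Big)^l\Big(\sum_j\partial_j^2\Big)^i\phi.$$

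This is a polynomial of degree at most $k$, and its coefficients have absolute sum at most $m^C$. By integration by parts, the sum in (7.1) equals $\mathbf E[Q_x(\eta)f(y+\zeta)]$. Apply Lemma 7.3 at $y=Uz+Y'$ and average over $Y'$. We obtain

$$|f(x)-\mathbf E[Q_x(\eta)F(z+\lambda\eta)]|\le C\tau^s.\tag{7.6}$$

*Step 2: finitely many centers.* We write $z=z_0+\lambda w$, with $z_0$ in a finite subset $\mathcal N$ of the ball of radius $R$, in one of two ways.

(I) Take for $\mathcal N$ a net of that ball with mesh $\tau/(4\|U\|)$. Since $\|U\|\le C$, it can be chosen with at most $\exp(m^C)$ points. If $\mathcal G$ has finite upper box dimension, take instead the points $z$ attached to a $\tau/4$-net of $\mathcal G$; then $m^C$ points suffice. In both cases we may choose $z\in\mathcal N$. Set $z_0=z$, $w=0$ and $m'=0$.

(II) If $R^2\le m/\log m$, take a maximal subset of the ball of radius $R$ in $\mathbb R^m\times\{0\}$ whose distinct points satisfy $|\lambda^{-1}(z_0-z_0')|>R$. Comparing volumes gives $\operatorname{Card}\mathcal N\le3^me^{bm}$. Since $\lambda_j=1$ for $j>m$, every $z$ can be written as above with $|w|^2\le2R^2$. Set $m'=\lceil100m/\log m\rceil$.

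A Gaussian shift turns the expectation in (7.6) into

$$\mathbf E\big[Q_x(\eta-w)\,e^{\langle w,\eta\rangle-|w|^2/2}\,F(z_0+\lambda\eta)\big].$$

We modify this expression twice, using $0\le F\le L$.

First, restrict it to $\Omega=\{\langle\lambda z_0,\eta\rangle\le m,\ \max_j|\eta_j|\le\sqrt m\}$. As $|z_0|^2\le m$, we have $\mathbf P(\Omega^c)\le(2M+1)e^{-m/2}$. By Hölder's inequality with exponents $4,4,2$, the change is at most $m^Ce^{3|w|^2/2-m/4}\le e^{-m/5}$ for large $m$.

Second, replace $e^{\langle w,\eta\rangle}$ by its Taylor polynomial of degree $m'$. This changes nothing in case (I). In case (II), use $\mathbf E\langle w,\eta\rangle^{2l}\le(2|w|^2)^l\,l!$ and the Cauchy–Schwarz inequality. The change is at most

$$m^C\sum_{l>m'}(4eR^2/l)^{l/2}\le m^C2^{-m'}.$$

Both changes are $o(m^{-s\gamma})$. Hence (7.6) remains true with the expectation replaced by $\mathbf E[\widetilde Q_x(\eta)\mathbf 1_\Omega(\eta)F(z_0+\lambda\eta)]$, where

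$$\widetilde Q_x(\eta)=Q_x(\eta-w)\,e^{-|w|^2/2}\sum_{l\le m'}\frac{\langle w,\eta\rangle^l}{l!}.$$

*Step 3: the kernel.* Put $\eta^0=\lambda^{-1}((\xi_j)_{j\le M}-z_0)$ and

$$\rho(\eta)=\det\lambda^{-1}\,\exp\big(\tfrac12|z_0+\lambda\eta|^2-\tfrac12|\eta|^2\big).$$

On $\Omega$ we have $\rho\le e^{(b+2)m}$. Define

$$K_{m,R}(x,y)=\mathbf E\big[(\widetilde Q_x\,\rho\,\mathbf 1_\Omega)(\eta^0)\ \big|\ Y=y\big],\tag{7.7}$$

fixing a bounded Borel version for each $z_0$ and each monomial. A change of variables gives

$$\int K_{m,R}(x,\cdot)f\,d\mu=\mathbf E[\widetilde Q_x(\eta)\mathbf 1_\Omega(\eta)F(z_0+\lambda\eta)],$$

so the bias is at most $C\tau^s$.

There are at most $(M+1)^{m'+k}\le e^{Cm}$ monomials of degree at most $m'+k$. On $\Omega$ each is bounded by $m^{(m'+k)/2}\le e^{Cm}$. The coefficients of $\widetilde Q_x$ have absolute sum at most $m^C(1+\sqrt M|w|)^{m'}\le e^{Cm}$. Thus the kernel has size $(e^{Cm}\operatorname{Card}\mathcal N,\,1,\,e^{Cm})$. □

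**Proof of Proposition 3.3.** (a) Let $Y$ have law $\mu$. In the Gaussian case, Anderson's inequality gives $\mu(B(0,h))\ge\psi(h)$. We use the following result of Li & Linde (1999). If $-\log\mu(B(0,h))=O(h^{-r})$, then for each $M\ge2$ there is a Gaussian series representation $Y\overset d=\sum\xi_je_j$ with

$$\Big(\mathbf E\Big\|\sum_{j>M}\xi_je_j\Big\|^2\Big)^{1/2}\le CM^{-1/r}\log M.$$

So in both cases of (a) we have a series whose tail $Y'$ satisfies $\mathbf E\|Y'\|\le CM^{-c}$.

By Jensen's inequality, $\|e_j\|\le C_1:=\max\{1,(\mathbf E\|Y\|^2)^{1/2}\}$. Take $u_j=e_j/(4C_1)$. A shift by $tu_j$ moves $\xi_j$ by $t'\le t/4$. In the Laplace case the likelihood ratio is at least $e^{-1/4}$. In the Gaussian case it is $\exp(-t'\xi_j-t'^2/2)$. This exceeds $1/2$ unless $\xi_j>2/t$, an event of probability at most $e^{-1/t}$. This proves **H1**(i).

The tail $Y'$ is log-concave, so $\mathbf P(\|Y'\|>u\,\mathbf E\|Y'\|)\le Ce^{-cu}$ with absolute constants (Borell, 1974). Also $\mathbf P(4C_1\max_{j\le M}|\xi_j|>M)\le CMe^{-cM}$. These two bounds give **H1**(ii) for $a$ small enough.

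(b) There is a Schwartz function $\Psi$ such that fractional Brownian motion has the law of $\sum_{l,i\in\mathbb Z}\xi_{li}e_{li}$, where

$$e_{li}(t)=2^{-l\beta}\big(\Psi(2^lt-i)-\Psi(-i)\big)$$

(Meyer et al., 1999; Ayache & Taqqu, 2003). By the Itô–Nisio theorem, the series converges a.s. uniformly on $[0,1]$ in any fixed order. Put $b=\beta+1/p<2$. A change of variables for $l\ge0$ and the mean value theorem for $l<0$ give

$$\|e_{li}\|_p\le C\,\mathbf 1_{l\ge0}\,2^{-lb}\big(1+\operatorname{dist}(i,[0,2^l])\big)^{-3}+C\,2^{-c|l|}(1+|i|)^{-3}.$$

For $t\le1$, the number of pairs with $\|e_{li}\|_p>t$ is therefore $O(t^{-1/b}+t^{-1/3})=O(t^{-1/b})$. It remains to order the terms by decreasing norm. □

### 7.3. Proofs of the results of Section 4

**Proof of Theorem 4.1.** Put $S=1/\psi(h_{\mathbf n})$, and let $g$ be one of the functions $g_i$ of the kernel. Then $\operatorname{Var}g(X_{\mathbf i})\le LS$. For $\mathbf i\ne\mathbf j$, **H4** gives

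$$|\operatorname{Cov}(g(X_{\mathbf i}),g(X_{\mathbf j}))|\le C\min\{1,S^2|\mathbf i-\mathbf j|^{-2N}\}.$$

The sum of these bounds over $\mathbf j$ is at most $CS$. Apply Lemma 7.2 with $V=CS$, $w=w_{\mathbf n}$ and $t=t_0\epsilon_{\mathbf n}$. Since $w_{\mathbf n}^N\epsilon_{\mathbf n}\le2^N$, the exponential term is $O(\widehat{\mathbf n}^{-3})$ for $t_0$ large.

The assumption $h_{\mathbf n}^{-\kappa_0}\epsilon_{\mathbf n}\to0$ implies that eventually $J\le\widehat{\mathbf n}$. By (4.1), the union bound over the $g_i$ is summable in $\mathbf n$. The Borel–Cantelli lemma, (2.1) and Proposition 3.1 finish the proof. □

**Proof of Theorems 4.2 and 4.3.** Let $\ell=\lfloor\log\widehat{\mathbf n}\rfloor$. For Theorem 4.2, take $h=C_1\ell^{-\gamma}$ with $C_1$ large. Then $JS\Lambda\le h^{-2\kappa_0}\psi(h)^{-2}\le e^{\kappa\ell}$ for large $\ell$.

For Theorem 4.3, take $m=\lfloor c\ell\rfloor$ with $c$ small. Take $R^2=m/\log m$ in general, and $R^2=m$ if $\mathcal G$ has finite upper box dimension. Then $JS\Lambda\le e^{Cm}\le e^{\kappa\ell}$.

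In both cases Lemma 7.1 makes the stochastic error $O(\widehat{\mathbf n}^{-\kappa})$ a.s., and the bias gives the stated rate. □

**Proof of Theorem 4.4.** Take $R^2=m=\lfloor c\log\widehat{\mathbf n}\rfloor$, with $c$ so small that $\Lambda\le\widehat{\mathbf n}^{1/8}$. Apply Lemma 7.2 with $S=1$, $w=\lceil\widehat{\mathbf n}^{1/(4N)}\rceil$, $V=w^N$ and $t=\widehat{\mathbf n}^{-1/4}$. By **H5**, the bound is at most $C\exp(-\widehat{\mathbf n}^{c'})$ for some $c'>0$. It remains summable after multiplication by $J\le\exp(m^C)$. So the stochastic error is $O(\widehat{\mathbf n}^{-1/8})$ a.s., and Proposition 3.2 bounds the bias. □

**Proof of Theorem 4.5.** We use Le Cam's two point method. There is a function $\Phi:\mathcal F\to[0,1]$, with $\Phi(0)=1$ and vanishing outside the open unit ball, that satisfies the derivative bounds of **H$_f$** with some constant.

For $s\le1$, take $\Phi(y)=(1-\|y\|)_+$. Otherwise $\mathcal F=\ell_r$, with $r=2$ or $1<r=s<2$. Take $\Phi(y)=\phi_0(\|y\|_r^r)$, where $\phi_0$ is smooth with values in $[0,1]$, equals one at $0$, and vanishes on $[1/2,\infty)$. For $r=2$ all derivatives of $\Phi$ are bounded. For $r<2$, the derivative of $\|y\|_r^r$ is $r(|y_i|^{r-1}\operatorname{sgn}y_i)_i$, which is $(r-1)$-Hölder from $\ell_r$ to its dual with constant $2r$.

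Put $g(y)=c_0t_{\mathbf n}^s\,\Phi(T(y-x)/t_{\mathbf n})$. Since $L>1$ and $t_{\mathbf n}\le1$, both $f_0=1$ and $f_1=1+g-\int g\,d\mu$ are densities satisfying **H$_f$** when $c_0$ is small. Their total variation distance is at most $\int g\,d\mu\le1/(2\widehat{\mathbf n})$. The laws of the two samples are thus at distance at most $1/2$, while $f_1(x)-f_0(x)\ge c_0t_{\mathbf n}^s/2$. Under one of these laws, any estimator errs by at least $c_0t_{\mathbf n}^s/4$ with probability at least $1/4$.

For the last assertion, put $R=\sqrt{2\log(2\widehat{\mathbf n})}$ and suppose that $\delta(R)>0$. Choose $x\in\mathcal G$ at distance at least $t=\min\{1,\delta(R)/2\}$ from the ball of radius $R$ in $\mathbb H$. The Hahn–Banach theorem gives a functional $T$ of norm one with $Tx\ge R\varsigma+t$. Here $\varsigma=\sup_{\|z\|_{\mathbb H}\le1}Tz$ is the standard deviation of $T$ under $\mu$. Hence

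$$\mu\{|T(y-x)|<t\}\le\mu\{Ty>R\varsigma\}\le e^{-R^2/2}=1/(2\widehat{\mathbf n}),$$

and the first part applies. □

### 7.4. Proofs of the results of Section 5

**Proof of Theorem 5.1.** *Upper bounds.* Fractional Brownian motion $Y$ satisfies $-\log\mathbf P(\|Y\|_\infty<h)\le Ch^{-1/\beta}$ for $h\le1$ (Monrad & Rootzén, 1995). Also $\mu(B(z,h))\ge e^{-\|z\|_{\mathbb H}^2/2}\mu(B(0,h))$ for $z\in\mathbb H$. Choosing $R=Ch^{-1/(2\nu)}$ so that $\delta(R)<h/2$, we get

$$-\log\psi(h)\le C(h^{-1/\beta}+h^{-1/\nu}).$$

Proposition 3.3(a) and Theorem 4.2 give the rate $(\log\widehat{\mathbf n})^{-s\min(\beta,\nu)}$ under **H3**. This proves (2) and (3) when $\gamma=\beta$ or $\nu\le\beta$.

Otherwise $p<\min(s,2)=q$. By Proposition 3.3(b), **H2** holds with $b=\beta+1/p$, and $b-1/q=\gamma$. Theorems 4.3 and 4.4 give the remaining cases.

*Lower bounds.* If $\nu<\gamma$, use the last assertion of Theorem 4.5. It remains to show that $(\log\widehat{\mathbf n})^{-s\gamma}$ is always a lower rate.

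Put $p_0=\min(p,q)$, so that $\gamma=\beta+1/p_0-1/q$. Let $d=\lceil\log(2\widehat{\mathbf n})\rceil$ and $I_i=[(i-1)/d,i/d]$, and define

$$Ty=\Big(d^{1-1/p_0}\int_{I_i}y\Big)_{i\le d}.$$

By Hölder's inequality, $\|Ty\|_{\ell_q}\le\|Ty\|_{\ell_{p_0}}\le\|y\|_{p_0}\le\|y\|_p$.

We use the representation of Mandelbrot & Van Ness (1968),

$$Y(t)=c_\beta\int_{-\infty}^t\big((t-u)^{\beta-1/2}-(-u)_+^{\beta-1/2}\big)\,dB(u),$$

where $B$ is a two-sided Brownian motion. Given the increments of $B$ up to time $(i-1)/d$, the first $i-1$ coordinates of $TY$ are determined. The random part of $\int_{I_i}Y$ is then a fixed nonzero multiple of $\int_{I_i}(i/d-u)^{\beta+1/2}dB(u)$. So the $i$-th coordinate is conditionally normal with standard deviation $\varsigma=c\,d^{-\beta-1/p_0}$, and $TY$ has a density bounded by $(2\pi\varsigma^2)^{-d/2}$.

An $\ell_q$ ball of radius $t$ in $\mathbb R^d$ lies in an $\ell_1$ ball of radius $d^{1-1/q}t$. Its volume is thus at most $(2d^{1-1/q}t)^d/d!\le(2etd^{-1/q})^d$. For every $x$, it follows that

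$$\mu\{\|T(y-x)\|_{\ell_q}<t\}\le(e\,t\,d^{-1/q}/\varsigma)^d.$$

With $t=e^{-2}\varsigma d^{1/q}\asymp d^{-\gamma}$, the right side is $e^{-d}\le1/(2\widehat{\mathbf n})$. Theorem 4.5 applies. □

The last computation with $q=1$, together with the bound of Monrad and Rootzén, also shows that $-\log\mu(B(0,h))\asymp h^{-1/\beta}$ for every $p$.

**Proof of Corollary 5.2.** Here $\|z\|_{\mathbb H}=\|z'\|_2$. The piecewise linear interpolant of $x\in\mathcal G$ on $d$ equal intervals is uniformly within $d^{-\varrho}$ of $x$, and has $\mathbb H$-norm at most $d^{1-\varrho}$. Hence $\delta(R)\le CR^{-\varrho/(1-\varrho)}$.

Conversely, $x(t)=d^{-\varrho}\sin(2\pi dt)/(2\pi)$ belongs to $\mathcal G$. The functional $Ty=\int_0^1y(t)\sin(2\pi dt)\,\mathrm dt$ has norm at most one. It satisfies $Tx=d^{-\varrho}/(4\pi)$ and, by integration by parts, $|Tz|\le\|z\|_{\mathbb H}/(\pi d)$. Taking $d=\lceil(8R)^{1/(1-\varrho)}\rceil$ gives $\delta(R)\ge d^{-\varrho}/(8\pi)$. □

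**Proof of Proposition 5.3.** Let $p_0=\min(p,2)$ and $d=\lceil256A^2\log\widehat{\mathbf n}\rceil$. Let $\omega_i$ equal $1$ on the first half of $I_i=[(i-1)/d,i/d]$, $-1$ on the second half, and $0$ elsewhere. The map $Ty=(d^{1-1/p_0}\int y\,\omega_i)_{i\le d}$ has norm at most one into $\ell_2$. Under the Wiener measure its coordinates are independent centered normal variables, and $|Ty|^2$ has the law of $v\chi_d^2/d$, where $v=d^{-2/p_0}/12$.

The function $g(y)=1-e^{-|Ty|^2}$ vanishes at $0$, and its derivatives of each order are bounded independently of $d$. Put $g_*=1-e^{-v}\ge v/2$. The bound $\mathbf P(|\chi_d^2/d-1|>t)\le2e^{-dt^2/8}$, valid for $0<t<1$, gives

$$\mu\{|g-g_*|>v/(4A)\}\le2\widehat{\mathbf n}^{-2}.$$

Consequently $\int Kg\,d\mu\ge g_*-v/4-2/\widehat{\mathbf n}\ge v/8$ for large $\widehat{\mathbf n}$. For $c_0$ small, the density $f=1+c_0(g-\int g\,d\mu)$ satisfies **H$_f$**, and $\mathbf Ef_{\mathbf n}(0)-f(0)\ge c_0v/8$. □
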